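# A Short Proof of Near-Optimal Individual & Group Regret in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), several agents face one bandit instance and exchange messages to learn it faster. Wang et al. (2023) introduced UCB-TCOM, which keeps both the group regret and every agent's regret near-optimal with $O(\log\log T)$ messages in $T$ rounds. We give a two-step proof of their regret theorem, with its original constants and for all parameters $\alpha,\beta>1$. The first step gives each possible shared estimate a time after which it cannot mislead the agents, and integrates the tail of that time. The second is deterministic: one inequality shows both that suboptimal pulls are recorded and that they stop. The same argument lowers the constants, allows communication delays, and reaches $\alpha>1/\sqrt2$ without peeling or a maximal inequality.

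## 1 Introduction

A stochastic multi-armed bandit asks a learner to choose repeatedly among $K$ arms with unknown mean rewards. The learner's *regret* is what it loses by not always choosing the best arm. When $M$ agents play the same instance, they can divide the cost of exploration. Three quantities then matter: the total regret, the regret of the worst agent, and the number of messages.

The UCB-TCOM algorithm of Wang et al. (2023) controls all three. It discards the rewards of an arm that already looks clearly best, and it shares the other rewards in geometrically growing batches. An analysis must therefore handle pulls that yield no information, as well as estimates that remain unchanged for long periods.

Table 1: Two proofs of the regret theorem. Statement numbers in the middle column refer to Wang et al. (2023).

| | Original proof | This paper |
|---|---|---|
| Concentration | Two-sided, at a random sample size (Lemma 1), then summed over rounds (Lemma 2) | One-sided, at a fixed sample size, with one tail integral |
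| Suboptimal pulls are recorded, and stop | Two arguments (Theorem 2(iii), Lemma 3) | One inequality |
| $1/\sqrt2<\alpha\le1$ | A second analysis, by peeling and a maximal inequality (Lemma 4) | Same proof |
| $\alpha>\sqrt2$ | Not covered by Lemma 3 as written | Same proof |
| Leading constant | $8\beta$ | $(\min\{\alpha,\sqrt2\}+\sqrt2)^2\beta$ |

**Contributions.** We reprove the main theorem of Wang et al. (2023), stated in §4 as Theorem 1. The only concentration result we use is Hoeffding's inequality for a fixed number of samples. The proof consists of three immediate facts about the algorithm (§3.2) and two short steps (Appendix A.1). It yields a stronger bound that holds on every sample path and for all horizons at once (Theorem 2). We also derive the $O(KM\log\log T)$ communication bound (Corollary 3).

**Related works.** The closest work is Wang et al. (2023), and we know of no other proof of their theorem. We keep two of their observations: the agents act identically, and buffering costs a factor $\beta$. The comparison of the pulled arm's index with the best arm's index is the UCB1 argument of Auer et al. (2002). Geometric schedules for each arm appear in their UCB2 and in Anytime-Lazy-UCB (Hu et al., 2021).

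Our first step adapts the waiting-time method of Honda & Takemura (2010; 2015), as presented by Honda (2019). That method fixes a sample size and bounds the number of misleading rounds by an exponential of the estimation error. Honda introduces a slack $\epsilon$ in the mean to make the sum over sample sizes converge. We need no slack, because an estimate built from $s$ rounds of data cannot be used until after round $s$.

Later works study different algorithms. Yang et al. (2023) attain optimal individual regret with a number of messages independent of $T$, and Barnea et al. (2025) treat general communication graphs. Both use arm elimination, and neither result implies the theorem for UCB-TCOM.

## 2 Model

**System model.** There are $M$ agents, $K\ge2$ arms and $T$ rounds. The means satisfy $\mu(1)>\mu(2)\ge\dots\ge\mu(K)$, and the gaps are $\Delta_k:=\mu(1)-\mu(k)$. In round $t$, agent $i$ pulls an arm $A_t^{(i)}$ and receives a fresh, independent reward.

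Rewards are $(1/2)$-sub-Gaussian: a reward $X$ of arm $k$ satisfies $\mathbb E e^{\lambda(X-\mu(k))}\le e^{\lambda^2/8}$ for all real $\lambda$. For a fixed $n$, the average $\bar X$ of $n$ such rewards obeys Hoeffding's inequality (Lattimore & Szepesvári, 2020, Corollary 5.5). For either sign and every $\varepsilon\ge0$,

$$\mathbb P\big(\pm(\bar X-\mu(k))>\varepsilon\big)\le e^{-2n\varepsilon^2}.\tag{1}$$

**Group and maximum individual regret.** These are

$$\mathrm R_T:=\sum_{i=1}^M\sum_{t=1}^T\Delta_{A_t^{(i)}},\qquad \mathrm R_T^{\rm ind}:=\max_{i\le M}\sum_{t=1}^T\Delta_{A_t^{(i)}}.\tag{2}$$

**Communication times.** A broadcast reaches all agents before the next round. We write $\mathrm C_T$ for the number of broadcasts made by all agents.

**Conventions.** The original proof relies on three conventions, which we make explicit:

- Individual regret is measured by gaps, as in (2).
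- A batch is weighted by the number of rewards it contains.
- Gaps are at most $1$. We need this only in Theorem 1.

Appendix C shows that the theorem is false if any of these is dropped in favor of the literal text of the original paper.

## 3 Algorithm Design

We recall the algorithm in §3.1 and record what the analysis needs from it in §3.2.

### 3.1 UCB-TCOM: The Algorithm of Wang et al.

All variables are evaluated at the start of round $t$. Let $N_t(k)$ be the number of rewards of arm $k$ that an agent has recorded, and let $s_t(k)$ be the number it has broadcast. Let $\hat\mu_t(k)$ be the average of the $Ms_t(k)$ rewards broadcast by all agents, and put

$$r_t(k):=\sqrt{\frac{\log t}{Ms_t(k)}}.$$

If $s_t(k)=0$, set $\hat\mu_t(k)=0$ and $r_t(k)=\infty$. The communication arm set is

$$\mathcal C_t:=\big\{k:\ \hat\mu_t(j)+\alpha r_t(j)>\hat\mu_t(k)-\alpha r_t(k)\text{ for some }j\ne k\big\}.\tag{3}$$

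**Algorithm 1** (UCB-TCOM, for each agent). The inputs are $\alpha>0$ and $\beta>1$, and all counters start at zero. In round $t$:

1. Pull an arm $A_t$ maximizing $\hat\mu_t(k)+\sqrt2\,r_t(k)$. All agents break ties by the same fixed rule.
2. If $A_t\in\mathcal C_t$, record the reward and increase $N(A_t)$ by one. Otherwise discard the reward.
3. If now $N(A_t)\ge\lceil\beta s(A_t)\rceil$, broadcast the arm together with the number and average of its recorded but unsent rewards. Then set $s(A_t)\leftarrow N(A_t)$.
4. Update $\hat\mu$ from this round's broadcasts.

### 3.2 Three Facts about the Algorithm

**The agents act identically.** Decisions depend only on the shared estimates and the counters, and these agree across agents by induction on $t$. Hence $\mathrm R_T^{\rm ind}=\sum_{t\le T}\Delta_{A_t}$ and $\mathrm R_T=M\,\mathrm R_T^{\rm ind}$.

**Estimates change only at checkpoints.** An untried arm has infinite radius, so the first $K$ rounds pull, record and broadcast each arm once. After that, $s_t(k)$ moves through the deterministic set of *checkpoints* $\mathcal S=\{1,\lceil\beta\rceil,\lceil\beta\lceil\beta\rceil\rceil,\dots\}$. By line 3, for $t>K$,

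$$s_t(k)\in\mathcal S,\qquad s_t(k)<t,\qquad 1\le N_t(k)<\beta s_t(k).\tag{4}$$

**Recorded rewards can be drawn in advance.** Give each arm an i.i.d. sequence of rewards. A recorded round reads the next $M$ entries for the pulled arm, and a discarded round uses separate draws. Both $A_t$ and $\mathcal C_t$ are determined before the rewards are seen, so the process has the correct law (cf. Lattimore & Szepesvári, 2020, §4.6). If $\bar X_{k,s}$ denotes the average of the first $Ms$ entries for arm $k$, then $\hat\mu_t(k)=\bar X_{k,s_t(k)}$.

## 4 Theoretical Results

### 4.1 Result Overview

We begin with the theorem to be reproved.

**Theorem 1** (Regret of UCB-TCOM; Wang et al., 2023, Theorem 1). *Let $\alpha>1$ and $\beta>1$, and let all gaps be at most $1$. For every $T\ge1$,*

$$\mathbb E[\mathrm R_T]\le\sum_{k>1}\frac{8\beta\log T}{\Delta_k}+MK\frac{2\alpha^2-1}{\alpha^2-1},\tag{5}$$

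$$\mathbb E[\mathrm R_T^{\rm ind}]\le\sum_{k>1}\frac{8\beta\log T}{M\Delta_k}+K\frac{2\alpha^2-1}{\alpha^2-1}.\tag{6}$$

Our argument gives the following statement, from which Theorem 1 follows by taking expectations and rounding up the constants.

**Theorem 2** (Pathwise regret bound). *Let $\alpha>1/\sqrt2$ and $\beta>1$, and set $a:=\min\{\alpha,\sqrt2\}$ and $p:=2a^2-1>0$. There is a random variable $B\ge0$ such that, for all $T\ge1$ simultaneously,*

$$\mathrm R_T^{\rm ind}=\frac{\mathrm R_T}{M}\le\sum_{k>1}\left(\frac{(a+\sqrt2)^2\beta\log T}{M\Delta_k}+\Delta_k\right)+\Delta_KB.\tag{7}$$

*It satisfies $\mathbb E[B]\le K/\big(p(1-\beta^{-p})\big)$. If $\alpha>1$, it also satisfies $\mathbb E[B]\le K/(p-1)$.*

The idea is that an estimate at a given checkpoint has a fixed error, while its radius grows with $t$. The radius therefore covers the error from some time onward, and $B$ is the total wait for these times. In every other round, a suboptimal pull raises a counter that cannot grow large. Appendix A.1 proves both theorems.

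The communication guarantee follows from the regret bound.

**Corollary 3** (Communication times). *Let $1/\sqrt2<\alpha<\sqrt2$ and $\beta>1$, and set $\rho:=\big(\frac{\sqrt2+\alpha}{\sqrt2-\alpha}\big)^2$. Then*

$$\mathbb E[\mathrm C_T]\le MK\left(2+\log_\beta\Big(1+\frac{\rho\,\mathbb E[\mathrm R_T^{\rm ind}]}{\Delta_2}\Big)\right),$$

*which is $O(KM\log\log T)$ as $T\to\infty$.*

The proof, in Appendix A.2, uses the comparison of sample counts from Wang et al. (2023, Theorem 2(ii)). We neither use nor reprove the other claims of that theorem.

**Remark 1** (Comparison with the original proof). *Two difficulties in the original argument do not arise here. Its Lemma 1 applies Hoeffding's inequality after conditioning on an adaptively chosen sample count, which can change the law of the samples. Our $B$ depends only on the rewards drawn in advance, so nothing is conditioned on. Its Lemma 3 uses coverage at radius $\sqrt2\,r_t$, whereas its Type-I event supplies coverage at radius $\alpha r_t$, which suffices only when $\alpha\le\sqrt2$. The single radius $a\,r_t$ serves both the pulling rule and the recording rule.*

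### 4.2 Discussions

**(a) Constants.** Wang et al. recommend $1<\alpha<\sqrt2$. In this range the leading constant in (7) is strictly below $8\beta$. For gaps at most $1$, the expected additive term is at most $K-1+K/(2\alpha^2-2)$, which is less than half of that in (6).

**(b) Why peeling is unnecessary.** Peeling (Bubeck, 2010, §2.2) groups sample sizes into geometric blocks and controls each block by a maximal inequality. UCB-TCOM uses its estimates only at geometrically spaced sample sizes, so there is nothing inside a block to control. This has one cost, outside the range of Theorem 1. For $1/\sqrt2<\alpha\le1$, our additive constant grows as $\beta\downarrow1$, while the constant obtained by peeling does not depend on $\beta$.

**(c) Delays.** A delay of $d$ rounds adds $d\sum_{k>1}\Delta_k$ to (7), as shown in Appendix B.

## 5 Conclusion

The regret theorem for UCB-TCOM follows from one tail integral and one deterministic inequality. The integral does not involve the agents' decisions, so it may also be useful for other policies that share data at fixed checkpoints.

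## A Proofs in Analysis (Section 4)

### A.1 Proofs of the Regret Bounds (Theorems 1 and 2)

*Proof of Theorem 2.* Write $x^+=\max\{x,0\}$.

**Step 1: the waiting times.** The errors that can favor a suboptimal arm are $\xi_{1,s}:=\mu(1)-\bar X_{1,s}$ and, for $k>1$, $\xi_{k,s}:=\bar X_{k,s}-\mu(k)$. Define

$$W_{k,s}:=\exp\!\big(Ms(\xi_{k,s}^+)^2/a^2\big),\qquad B:=\sum_{k=1}^K\sum_{s\in\mathcal S}(W_{k,s}-s)^+.$$

For every real $x\ge1$,

$$W_{k,s}\le x\iff \xi_{k,s}\le a\sqrt{\frac{\log x}{Ms}}.\tag{8}$$

So (1) gives $\mathbb P(W_{k,s}>x)\le x^{-2a^2}$, and

$$\mathbb E[B]\le K\sum_{s\in\mathcal S}\int_s^\infty x^{-2a^2}\,dx=\frac Kp\sum_{s\in\mathcal S}s^{-p}.$$

The $j$-th checkpoint is at least $\beta^{j-1}$, so the last sum is at most $1/(1-\beta^{-p})$. If $\alpha>1$, then $p>1$, and the sum is also at most $1+\int_1^\infty x^{-p}dx=p/(p-1)$. This proves both bounds on $\mathbb E[B]$.

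**Step 2: the remaining rounds.** Set aside the first $K$ rounds, which cost each agent $\sum_{k>1}\Delta_k$. Also set aside every round lying in an open interval $(s,W_{j,s})$ for some arm $j$ and some $s\in\mathcal S$. There are at most $B$ such rounds, and they cost at most $\Delta_KB$.

Take a remaining round $t\le T$ with $A_t=k>1$. Every arm $j$ has $s_t(j)<t$ by (4), and $t$ was not set aside, so $W_{j,s_t(j)}\le t$. Apply (8) with $x=t$ to arms $1$ and $k$, and add the results:

$$0<\Delta_k\le\big(\hat\mu_t(1)+a\,r_t(1)\big)-\big(\hat\mu_t(k)-a\,r_t(k)\big).\tag{9}$$

- *The counter rises.* Since $a\le\alpha$, (9) shows that $k\in\mathcal C_t$, with $j=1$ in (3). The pull is therefore recorded.
- *The counter is small.* Since $a\le\sqrt2$ and arm $k$ has the largest index, the first bracket in (9) is at most $\hat\mu_t(k)+\sqrt2\,r_t(k)$. Thus $\Delta_k\le(a+\sqrt2)\,r_t(k)$, and (4) gives

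$$1\le N_t(k)<\beta s_t(k)\le L_k:=\frac{(a+\sqrt2)^2\beta\log T}{M\Delta_k^2}.$$

The remaining rounds that pull arm $k$ therefore have distinct integer values of $N_t(k)$ in $[1,L_k]$. There are at most $L_k$ of them, and each costs $\Delta_k$. Summing over $k>1$ proves (7). ∎

*Proof of Theorem 1.* Take expectations in (7). We have $(a+\sqrt2)^2\le8$. Since the gaps are at most $1$, the additive terms total at most

$$K+\frac K{p-1}=K+K\max\Big\{\frac12,\frac1{2(\alpha^2-1)}\Big\}\le K\Big(2+\frac1{\alpha^2-1}\Big)=K\frac{2\alpha^2-1}{\alpha^2-1}.$$

This is (6), and multiplying by $M$ gives (5). ∎

### A.2 Proof of the Communication Bound (Corollary 3)

*Proof.* Let $Q\le\mathrm R_T^{\rm ind}/\Delta_2$ be the number of rounds up to $T$ in which a suboptimal arm is pulled. Suppose arm $k$ is broadcast in a round $t$ with $K<t\le T$. Then $A_t=k\in\mathcal C_t$, so the pulling rule and (3) give an arm $j\ne k$ with

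$$\sqrt2\,\big(r_t(j)-r_t(k)\big)\le\hat\mu_t(k)-\hat\mu_t(j)<\alpha\big(r_t(j)+r_t(k)\big).$$

Rearranging yields $s_t(k)<\rho\,s_t(j)$. At least one of $j,k$ is suboptimal and so has $s_t\le Q$. Since $\rho\ge1$, in either case $s_t(k)\le\rho Q$.

Successive broadcasts of arm $k$ start from distinct checkpoints, and at most $1+\log_\beta(1+\rho Q)$ checkpoints lie in $[1,\rho Q]$. Including the initial broadcasts, $\mathrm C_T\le MK\big(2+\log_\beta(1+\rho Q)\big)$. Jensen's inequality completes the proof. ∎

## B Extension to Communication with Delays

As in Wang et al. (2023, Appendix G), suppose that all agents begin using each broadcast $d$ rounds later than in §2. The schedule for sending is unchanged. Let $s_t(k)$ now denote the checkpoint in use in round $t$. A counter rises by at most $d$ in $d$ rounds, so $0\le N_t(k)\le\beta s_t(k)+d$ for all $t$.

Step 1 is unchanged. In Step 2, set aside only the intervals $(s,W_{j,s})$, and take a remaining round with $A_t=k>1$.

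- If $s_t(k)=0$, the radius is infinite, so the pull is recorded. Also $N_t(k)\le d$.
- If $s_t(k)>0$, the largest index is finite, so every arm has an estimate and (9) applies. The pull is recorded, and $N_t(k)\le L_k+d$.

These rounds have distinct counter values in $[0,L_k+d]$, so there are at most $L_k+d+1$ of them. Hence (7) holds with $d\sum_{k>1}\Delta_k$ added, which recovers Theorem 3 of Wang et al. Their Corollary 4, for messages forwarded over a graph of diameter $D$, is the case $d=D$.

## C Why the Conventions Are Needed

Nothing in this appendix is used in the proofs above.

**Individual regret.** Equation (2) of Wang et al. prints the individual regret as $T\mu(1)-\mathbb E[\min_iG_i]$, where $G_i$ is agent $i$'s realized total reward. Their proof instead bounds the group regret divided by $M$, which is our $\mathbb E[\mathrm R_T^{\rm ind}]$. For this algorithm, that also equals $\max_i\mathbb E[T\mu(1)-G_i]$, the definition used by Yang et al. (2023).

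The printed quantity has no logarithmic bound. Take $M=2$ and Gaussian rewards of variance $1/4$. The agents pull the same arms, so $G_1-G_2\sim\mathcal N(0,T/2)$, and

$$T\mu(1)-\mathbb E\big[\min\{G_1,G_2\}\big]=\mathbb E[\mathrm R_T^{\rm ind}]+\tfrac12\mathbb E|G_1-G_2|\ge\tfrac12\sqrt{T/\pi}.$$

**Batch weights.** The model, the definition of the global estimates, and the proof in Wang et al. count every broadcast reward. Their pseudocode writes the batch size as $\lfloor N(1-1/\beta)\rfloor$, which must be read as shorthand for the true size.

Taken literally, with $\beta<2$ and $1-1/\beta<1/T$, this weight is zero for every $N\le T$. All indices then stay infinite, and the actions ignore the rewards. On one of the two instances with means $(1,0)$ and $(0,1)$, each agent's regret is at least $T/2$. This contradicts (6) for large $T$.

**Bounded gaps.** For $K=T=2$, each agent's regret is $\Delta_2$, while the right side of (6) stays bounded as $\Delta_2\to\infty$. Theorem 1 therefore needs a bound on the gaps, and the original proof charges at most $1$ per exceptional pull. Theorem 2 holds for arbitrary gaps.
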